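# Optimal convergence rate of an online approach to parameter estimation from binary observations

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study LIMBO, the recursive method of Jafari, Juillard and Roger for identifying a filter of length $L$ from the signs of its noise-free output. It was known to converge for relaxation coefficients $0<\mu<1$, at an unknown rate. Suppose that the input is i.i.d. and centered, with a finite fourth moment and a density that is bounded, and bounded below near zero. For $0<\mu<1$ and an initial estimate non-negatively correlated with the filter, we prove that the root-mean-square error after $k\ge L\log^3L$ samples is at most $CL/k$, with $C$ independent of the filter and of its length. No estimator, with any open-loop input, has a worst-case error of smaller order. For Gaussian inputs, when $L\to\infty$ and $L^{\alpha_1}\le k\le L^{\alpha_2}$ with $1<\alpha_1<\alpha_2$, the worst-case mean error is asymptotic to $\frac{3\pi}{2\mu(3-2\mu)}\frac Lk$, which is smallest at $\mu=3/4$. For the same i.i.d. inputs, the non-relaxed algorithm ($\mu=1$) converges from every initial point, with error $O(L^3/k)$.

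*Key words:* System identification; binary signals; LMS algorithm; convergence rate; dependent regressors.

## 1 Introduction

A comparator is often the only sensor that a self-testing device can afford. This has motivated a large literature on identification from binary data (Wigren, 1998; Wang et al., 2003). In such applications, the duration of the test matters as much as the cost of the hardware.

Jafari et al. (2012) analysed LIMBO, a method which estimates a finite impulse response (FIR) of length $L$ with $O(L)$ storage and $O(L)$ operations per sample. Their Theorem 4 asserts convergence without noise, for $0<\mu<1$ and strongly mixing regressors that excite every direction. They left open both the rate and the case $\mu=1$. Bourgois & Juillard (2012) then studied convergence in the mean under noise. Rates are known for other recursions in noisy models of fixed order. Guo & Zhao (2013) use a known noise distribution, and Guo et al. (2026) obtain a mean-square error $O(k^{-2/3})$ with an unknown one and a non-zero threshold.

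The closest results concern *independent* regressors. The update is the relaxation step of Motzkin & Schoenberg (1954). For $\mu=1$ it is the modified perceptron, which Dasgupta et al. (2009) and Yan & Zhang (2017) showed to be optimal up to logarithms for independent data uniform on the sphere. In statistical physics it is the online AdaTron rule, whose learning curve and best gain were computed for independent examples (Biehl & Riegler, 1994; Mace & Coolen, 1998).

Successive FIR regressors, however, share all but one of their inputs. Keeping one regressor in $L$ restores independence but costs a factor $L$ in duration. Dirksen et al. (2020) and Dirksen & Mendelson (2023) treat convolutional one-bit measurements of sparse vectors by offline methods, with sample sizes at least quadratic in the inverse accuracy.

The present work analyses the unmodified algorithm with its overlapping regressors, in the noise-free case. For $0<\mu<1$, a suitable initial point and the white inputs of Assumption 3, we obtain the minimax rate $L/k$, with no logarithmic factor once $k\ge L\log^3L$. For Gaussian inputs, long filters and $k$ polynomial and superlinear in $L$, we also obtain the exact constant. It equals the one predicted for independent examples. The main tool is an inequality which bounds the corrections of the algorithm from below by a test on the input alone.

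Section 2 gives the framework. Section 3 establishes convergence, the rate and its optimality. Section 4 determines the influence of $\mu$, and Section 5 concludes.

## 2 Notations and framework

Let $L\ge2$, $\|\theta\|=1$ and $\phi_k=[u_k,\dots,u_{k-L+1}]^\top$. The input $u_k$ is known, and only the sign $s_k$ of $y_k=\theta^\top\phi_k$ is measured. The estimates $\hat\theta_k$ are unit vectors, and $\hat\theta_1$ is deterministic. We write

$$x_k=\frac{s_k\phi_k}{\|\phi_k\|},\qquad q_k=\theta^\top x_k\ge0,\qquad v_k=\theta^\top\hat\theta_k,\qquad d_k=\|\hat\theta_k-\theta\|,$$

so that $d_k^2=2(1-v_k)$. We also set $\ell=\log L$, $\gamma=\mu(1-\mu)$ and $t_-=\max(-t,0)$.

**Assumption 1** Either $\mu=1$, or $0<\mu<1$ and $v_1\ge0$.

**Assumption 2** The $\phi_k$ are identically distributed, $P(y_k=0)=0$, and $(\phi_k)$ is either stationary ergodic or $\alpha$-mixing.

We call $\theta$ *identifiable* if $P(w^\top x_1<0)>0$ for every unit vector $w\ne\theta$. This holds when $\phi_1/\|\phi_1\|$ has a positive density on the sphere. The rates require a more specific input.

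**Assumption 3** The $u_k$ are i.i.d., with mean $0$, variance $1$ and a finite fourth moment. Their density $f$ is bounded, and is bounded away from zero on some interval $[-a,a]$.

**Remark 1** The variance is only a normalization. Centered uniform and Gaussian inputs satisfy Assumption 3. The condition $v_1\ge0$ is that of Jafari et al. (2012).

The letters $c,C$ denote positive constants that depend only on $f$ and $\mu$ and may change from line to line. Let $\mathcal F_n=\sigma(u_i:i<n)$, and let $E_n,P_n$ denote conditioning on $\mathcal F_n$. Under Assumption 3, $(\phi_j)_{j\ge n+L}$ is independent of $\mathcal F_n$.

## 3 Identification algorithm and its convergence

### 3.1 Basic properties

In our notation, LIMBO reads

$$\hat\theta_{k+1}=\frac{\hat\theta_k+2\mu p_kx_k}{\sqrt{1-4\gamma p_k^2}},\qquad p_k=(\hat\theta_k^\top x_k)_-\le d_k.\tag{1}$$

We say that $k$ is an *update* if $p_k>0$. It is convenient to drop the normalization from some time $n$ onwards:

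$$z_n=\hat\theta_n,\qquad z_{k+1}=z_k+2\mu r_kx_k,\qquad r_k=(z_k^\top x_k)_-.\tag{2}$$

Then $z_k=\|z_k\|\hat\theta_k$, $r_k=\|z_k\|p_k$ and $\|z_{k+1}\|^2=\|z_k\|^2-4\gamma r_k^2$. Let $A=\sum r_k^2$ and $B=\sum r_kq_k$, the sums running over $n\le k<n'$. Under Assumption 1,

$$v_{n'}=\frac{v_n+2\mu B}{\sqrt{1-4\gamma A}}\ \ge\ v_n+2\gamma v_nA+2\mu B,\qquad 4\gamma A<1.\tag{3}$$

In particular, $d_k$ is non-increasing. The denominator in (1) could vanish only if $\mu=1/2$ and $x_k=-\hat\theta_k$. This would force $v_k<0$, and is excluded by induction.

**Theorem 1** *Under Assumptions 1 and 2, $\hat\theta_k\to\theta$ almost surely if $\theta$ is identifiable. Otherwise, some $\hat\theta_1\ne\theta$ with $v_1\ge0$ is almost surely never updated.*

**PROOF.** If a unit vector $w\neq\theta$ satisfies $w^\top x_1\ge0$ almost surely, the normalization of $w+2\theta$ proves the second claim.

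Suppose now that $\theta$ is identifiable, and fix $\epsilon,\eta>0$. By compactness, there are $\delta>0$ and finitely many sets $O_i$ with $P(x_1\in O_i)>0$ such that every unit $w$ with $\|w-\theta\|\ge\epsilon$ satisfies $w^\top x\le-\delta$ throughout one of them.

Call the window $[n,n+N)$ *rich* if $x_k$ visits every $O_i$ in it and $q_k\ge\delta'$ throughout. For $N$ large and then $\delta'$ small, every window is rich with probability at least $1-\eta$. In the ergodic case this follows from the ergodic theorem. In the mixing case, $M$ instants spaced by $g$ all miss $O_i$ with probability at most $P(x_1\notin O_i)^M+M\alpha(g)$. Hence, with probability at least $1-\eta$, infinitely many windows are rich.

By (3), $\sum p_kq_k<\infty$, so the maximum of $p_k$ over a rich window tends to $0$. Since $\|\hat\theta_{k+1}-\hat\theta_k\|\le4p_k$, so does the displacement over that window. If $d_n\ge\epsilon$ held for all $n$, each late rich window would contain a $k$ with $p_k\ge\delta/2$, a contradiction. Monotonicity of $d_k$ completes the proof. ∎

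**Remark 2** This proof covers $\mu=1$. It also avoids a step of Jafari et al. (2012), who infer the Cauchy property from $\hat\theta_{k+l}-\hat\theta_k\to0$ for each fixed $l$. That implication does not hold for general sequences.

### 3.2 Convergence rate

Our main result is the following.

**Theorem 2** *Under Assumptions 1 and 3, the following bounds hold for all $L\ge2$, $\theta$, $k\ge1$ and $\epsilon>0$.*

*(i) If $0<\mu<1$, then*

$$P(d_k>\epsilon)\le C\exp\left(-\frac{ck}{L(\epsilon^{-1}+\log^2L)}\right).\tag{4}$$

*In particular, $(Ed_k^2)^{1/2}\le CL/k$ for $k\ge L\log^3L$.*

*(ii) If $\mu=1$, then $P(d_k>\epsilon)\le C\exp(-ck\epsilon/L^3)$.*

Three lemmas are needed. The first two concern the input only. In both, $\psi$ is a fixed unit vector orthogonal to $\theta$, and $\zeta_k=\psi^\top\phi_k$. We use two known facts.

- If independent variables have densities bounded by $M$, any linear combination of them with a unit coefficient vector has a density bounded by $\sqrt2M$ (Rudelson & Vershynin, 2015, Theorem 1.2).
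- An isotropic log-concave density on $\mathbb R^2$ is bounded below by an absolute constant on the centered disc of radius $1/9$ (Lovász & Vempala, 2007, Theorem 5.14).

**Lemma 1** *Under Assumption 3:*

*(a) There is $\rho\in(0,1]$, depending only on $f$, such that the density of $(y_k,\zeta_k)$ is at least $c$ on $[-\rho,\rho]^2$.*

*(b) For $\sigma>0$,*

$$P(|y_k|\le\sigma)\le C\sigma,\qquad E[\|\phi_k\|^2;|y_k|\le\sigma]\le CL\sigma,\qquad P(q_k\le\sigma)\le C\sqrt L\,\sigma.$$

*Moreover, $E[\|\phi_k\|^2;|y_k|\le\sigma,\|\phi_j\|^2<L/2]\le C\sigma/L$ for all $j$ and $\sigma\le1$.*

*(c) The matrix $\Gamma_n=\sum_{n\le j<n+L}x_jx_j^\top$ satisfies $E\|\Gamma_n\|\le C\ell$.*

**PROOF.** (a) After relabelling, $(y_k,\zeta_k)^\top=\sum u_i\mathbf a_i$ with $\mathbf a_i=(\theta_i,\psi_i)^\top$ and $\sum\mathbf a_i\mathbf a_i^\top=I_2$. By Assumption 3, we can write $u_i=\chi_iu_i'+(1-\chi_i)u_i''$ with all variables independent. Here $\chi_i$ is Bernoulli with a fixed parameter $\pi_0\in(0,1)$, $u_i'$ is uniform on $[-a,a]$, and $u_i''$ is centered. Put

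$$X=\sum\chi_iu_i'\mathbf a_i,\qquad Y=\sum(1-\chi_i)u_i''\mathbf a_i,\qquad\Sigma=\sum\chi_i\mathbf a_i\mathbf a_i^\top\preceq I_2.$$

Given $(\chi,u'')$, the vector $X$ is centered and log-concave, with covariance $a^2\Sigma/3$. If $\Sigma\succeq\pi_0I_2/2$, its density is therefore at least $c$ on a disc of radius $3\rho$, where $\rho$ depends only on $a$ and $\pi_0$. It suffices to bound $P(\Sigma\succeq\pi_0I_2/2,\ \|Y\|\le\rho)$ from below.

Condition on $\chi_i=1$ for every $i$ with $\|\mathbf a_i\|>\eta$, an event of probability at least $\pi_0^{2/\eta^2}$. Then $E\Sigma\succeq\pi_0I_2$ and $E\|\Sigma-E\Sigma\|_F^2\le2\eta^2$. So the condition on $\Sigma$ fails with probability at most $C\eta^2$.

Also, $Y$ is a sum of independent centered vectors, its covariance is at most $I_2$, and the third absolute moments of its terms sum to at most $C\eta$. Lindeberg's replacement argument, applied to a smooth cutoff, gives

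$$P(\|Y\|\le\rho)\ge P(\|\mathcal N(0,I_2)\|\le\rho/2)-C\eta.$$

A small constant $\eta$ proves (a).

(b) The first bound is the first fact above. For the second we may take $\sigma\le1$. Single out an input $u$ of $\phi_k$, and write $y_k=bu+R$.

If $b^2\le1/2$, then $R$ has a density bounded by $C$, and $E[u^2;|y_k|\le\sigma]\le C\sigma$. If $b^2>1/2$, then

$$|y_k|\le\sigma\quad\Longrightarrow\quad|u|\le\sqrt2(1+|R|),\tag{5}$$

and integrating in $u$ first gives $C\sigma(1+ER^2)$. Summing over the inputs proves the second bound.

The event $\{q_k\le\sigma\}$ is covered by $\{|y_k|\le\sigma\sqrt L\}$ and the events $\{\|\phi_k\|\ge2^m\sqrt L,\ |y_k|\le2^{m+1}\sigma\sqrt L\}$, $m\ge0$. By the second bound, the latter have probabilities at most $C2^{-m}\sigma\sqrt L$. This gives the third bound.

For the last bound, choose $\lambda>0$ with $\kappa_0=Ee^{\lambda(1/2-u^2)}<1$. Bound the indicator of $\|\phi_j\|^2<L/2$ by $e^{\lambda(L/2-\|\phi_j\|^2)}$. This produces a factor $\kappa_0^L$ and a new law, under which the inputs are independent with densities at most $Cf$. The preceding argument applies to that law, now with $ER^2\le CL$. It gives $C\kappa_0^LL^2\sigma\le C\sigma/L$.

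(c) The matrix $[\phi_n,\dots,\phi_{n+L-1}]$ is a submatrix of a circulant of order $2L-1$ generated by the inputs. Its norm is at most the largest modulus of $2L-1$ Fourier sums. By symmetrization and Hoeffding's inequality, the mean square of this maximum is at most $C\ell\,E\sum u_i^2\le C\ell L$. This handles the terms of $\Gamma_n$ with $\|\phi_j\|^2\ge L/2$. The expected number of the others is at most $L\kappa_0^L\le C$. ∎

Fix non-zero smooth functions $G_1,G_2:\mathbb R\to[0,1]$, supported in $(0,\rho/4)$ and $(-\rho,-\rho/2)$ respectively. For $0<\sigma\le1$, define the test weights

$$g_k=G_1(y_k/\sigma)\,G_2(\zeta_k)\le\mathbf 1\{|y_k|\le\sigma\}.$$

The next lemma shows that the weighted correlations between overlapping regressors cancel.

**Lemma 2** *Under Assumption 3, $Eg_k\ge c\sigma$ and $\|Eg_k\phi_k\|\le C\sigma$. For any set $I$ of at most $L$ integers larger than $j$,*

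$$E\Big(\sum_{k\in I}g_k\,x_j^\top\phi_k\Big)^2\le C\sigma L.\tag{6}$$

**PROOF.** The lower bound follows from Lemma 1(a). Let $Q_k=\phi_j^\top\phi_k$. We claim that, for unit vectors $w$ and distinct $k,k'>j$,

$$Eg_k(w^\top\phi_k)^2\le C\sigma,\qquad Eg_kQ_k^2\le C\sigma L,\qquad|Eg_kg_{k'}Q_kQ_{k'}|\le C\sigma.\tag{7}$$

The first inequality and $Eg_k\le C\sigma$ give $\|Eg_k\phi_k\|\le C\sigma$ by Cauchy–Schwarz. The other two give $E(\sum_Ig_kQ_k)^2\le C\sigma L^2$, which bounds the part of (6) where $\|\phi_j\|^2\ge L/2$. On the complementary event, the square in (6) is at most $L\sum_Ig_k^2\|\phi_k\|^2$, and the last bound of Lemma 1(b) applies. It remains to prove (7).

*A Fourier estimate.* Let $\hat f$ be the characteristic function of $u_k$. Set $\tau(t)=\min(|t|,1)$ and $\omega_0=\max(|\hat f|,|\hat f'|/2,|\hat f''|/2)$.

Since $f$ is bounded with a finite fourth moment, $\omega_0\in L^2(\mathbb R)$ by Plancherel's theorem. We have $|\hat f|\le e^{-c\tau^2}$, $|\hat f'|\le\tau$, $|\hat f''|\le1$, and $|\hat f|\ge1/2$ on $[-1,1]$. Hence $|\hat f'|\le2\tau\omega_0$, and $\omega_0\le e^{-2c_0\tau^2}$ for some $c_0>0$. The function $\omega=e^{c_0\tau^2}\omega_0$ is thus in $L^2$ and at most $e^{-c_0\tau^2}$. Splitting the integral at $|t|=1$ gives

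$$\int\omega^p\le C/\sqrt p\qquad(p\ge2).\tag{8}$$

For a finitely supported real sequence $t$, put

$$\tau_i=\tau(t_i),\qquad T^2=\sum\tau_i^2,\qquad\Omega(t)=\prod\omega(t_i),\qquad E^tX=E\big[Xe^{\mathrm i\sum t_iu_i}\big].$$

A monomial of degree at most four, with exponents $m_i\le2$, satisfies

$$\Big|E^t\prod u_i^{m_i}\Big|=\prod|\hat f^{(m_i)}(t_i)|\le16\,e^{-c_0T^2}\Omega(t)\prod_{i:\,m_i=1}\tau_i.$$

Write $Q_kQ_{k'}=\sum_{i,l}u_iu_{i+h}u_lu_{l+h'}$, where $h=k-j$, $h'=k'-j$, and $i,l$ each take $L$ values. We sum the last product $\prod\tau_i$ over three kinds of terms.

- Terms with four distinct indices contribute at most $T^4$, by Cauchy–Schwarz.
- The two pairs can share exactly one index in four ways. Each way fixes $l-i$ and contributes at most $T^2$.
- The pairs coincide only if $k=k'$ and $i=l$. This contributes $L$.

Similarly, $(w^\top\phi_k)^2$ contributes at most $T^2+1$. As $(1+T^2+T^4)e^{-c_0T^2}$ is bounded,

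$$|E^t(w^\top\phi_k)^2|\le C\Omega(t),\qquad|E^tQ_kQ_{k'}|\le C(1+L\mathbf 1_{k=k'})\Omega(t).\tag{9}$$

By Fourier inversion,

$$g_k=\iint\check G_1(\xi)\check G_2(\eta)\,e^{\mathrm i(\xi y_k/\sigma+\eta\zeta_k)}\,d\xi\,d\eta,$$

where $\check G_1,\check G_2$ are Schwartz functions. We distinguish two cases.

*Case 1: $\theta_i^2\le1/2$ for all $i$.* Let $\theta^{(k)}$ be the sequence of coefficients of the inputs in $y_k$. Following Ball (1986), apply Hölder's inequality with exponents $1/\theta_i^2$. By (8), for every $t^0$,

$$\int\Omega(t^0+\xi\theta^{(k)}/\sigma)\,d\xi\le\sigma\prod_{\theta_i\ne0}\Big(|\theta_i|^{-1}\int\omega^{1/\theta_i^2}\Big)^{\theta_i^2}\le C\sigma.$$

Insert the Fourier representations in (7), use (9), and integrate in $\xi$ first. All three bounds follow.

*Case 2: $\theta_m^2>1/2$ for some $m$.* Write $y_k=\theta_mu+R$. Each of $w^\top\phi_k$ and $Q_k$ has the form $X_0+uX_1$, with $(X_0,X_1,R)$ independent of $u$. By (5),

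$$Eg_k(X_0+uX_1)^2\le C\sigma\,E[X_0^2+(1+R^2)X_1^2].$$

For $w^\top\phi_k$ this is at most $C\sigma$. For $Q_k$ we have $EX_0^2\le L$, $ER^4\le C$, and $X_1$ is a sum of at most two inputs. This proves the first two bounds.

For the third, keep only the two factors of $\Omega$ belonging to the inputs with coefficient $\theta_m$ in $y_k$ and in $y_{k'}$. Their arguments are affine in $(\xi,\xi')/\sigma$. With out-of-range coefficients taken as zero, the determinant of this map is

$$\theta_m^2-\theta_{m+k'-k}\,\theta_{m-k'+k}\ge\theta_m^2-(1-\theta_m^2)/2>1/4.$$

Cauchy–Schwarz in $(\xi,\xi')$ gives $\iint|\check G_1(\xi)\check G_1(\xi')|\,\Omega\,d\xi\,d\xi'\le2\sigma\|\check G_1\|_2^2\|\omega\|_2^2$. Integrating in the remaining variables completes the proof. ∎

We now use these weights to test the corrections of the algorithm.

**Lemma 3** *Let Assumption 3 hold and $v_n\ge0$. Start (2) at time $n$, and let $A=\sum_{n\le j<n+3L}r_j^2$. Then*

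$$E_nA\ge\frac{c\,d_n^3}{1+d_nE_n\|\Gamma_n\|}.$$

**PROOF.** Suppose $d_n>0$, and write $\hat\theta_n=v_n\theta+\sigma\psi$, so that $d_n/\sqrt2\le\sigma\le d_n$. Form the weights $g_k$ with this $\sigma$ and $\psi$, which are fixed given $\mathcal F_n$. Let $I=[n+2L,n+3L)$ and $W=\sum_{k\in I}g_k\phi_k$.

If $g_k>0$, then $s_k=1$ and $-\hat\theta_n^\top\phi_k=-v_ny_k-\sigma\zeta_k\ge\sigma\rho/4$. Hence

$$E_n[-\hat\theta_n^\top W]\ge c\sigma^2L.\tag{10}$$

On the other hand,

$$r_k\ge-z_k^\top x_k=-\hat\theta_n^\top x_k-2\mu\sum_{n\le j<k}r_jx_j^\top x_k.$$

Multiply by $g_k\|\phi_k\|$ and sum over $I$. With $\Delta=\sum_{n\le j<n+L}r_jx_j$, we get

$$-\hat\theta_n^\top W\le\sum_{k\in I}r_kg_k\|\phi_k\|+2\mu\sum_{j=n+L}^{n+3L-1}r_j\sum_{k\in I,\,k>j}g_kx_j^\top\phi_k+2\mu\Delta^\top W.\tag{11}$$

In the first two sums, the coefficients of the $r_j$ involve only inputs independent of $\mathcal F_n$. By Cauchy–Schwarz, Lemma 1(b) and (6), their conditional means are at most $CL\sqrt{\sigma E_nA}$.

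Given $\mathcal F_n$, the vectors $\Delta$ and $W$ depend on disjoint sets of inputs and are independent. Furthermore, $\|\Delta\|^2\le A\|\Gamma_n\|$ and $\|E_nW\|\le C\sigma L$. So the last term of (11) has conditional mean at most $C\sigma L\sqrt{E_nA\,E_n\|\Gamma_n\|}$. Comparison with (10) proves the lemma. ∎

**PROOF OF THEOREM 2.** (i) Fix $n_0\ge1$ and let $n=n_0+L$. Let $q_*=\min_{n\le j<n+3L}q_j$ and $\delta=\eta L^{-3}$, where $\eta\in(0,1/2)$ is a constant chosen below. Both $\Gamma_n$ and $q_*$ are independent of $\mathcal F_{n_0}$. By Lemma 1 and Markov's inequality, the event

$$\mathcal G=\{E_n\|\Gamma_n\|\le C\ell,\ \ P_n(q_*<\delta)\le C\eta/\ell\}$$

has $P_{n_0}(\mathcal G)\ge1/2$, with $C$ independent of $\eta$.

Since $r_j\le1$, we have $B\ge q_*A$. So (3) gives

$$v_{n+3L}-v_n\ge D:=\gamma(v_n+\delta)A\,\mathbf 1\{\max(v_n,q_*)\ge\delta\}.$$

Also $D\le\min((v_n+\delta)/4,\ d_n^2/2)$, whence $D\le C(v_n+\delta)d_n^2$. For $0\le v<1$ and $d=\sqrt{2(1-v)}$, define

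$$\beta(v)=\frac{(v+\delta)d^3}{1+\ell d},\qquad U(v)=\int_0^v\frac{dt}{\beta(t)}.$$

On $\mathcal G$ we have $E_nD\ge c\beta(v_n)$. If $v_n\ge\delta$, this is Lemma 3. If $v_n<\delta$, then $d_n\ge1$ and $E_nA\ge c/\ell$. As $A$ is bounded, the indicator removes at most $C\eta/\ell$ from this mean, and we fix $\eta$ small enough to keep half of it.

The factor $d^3/(1+\ell d)$ decreases with $v$, so $\beta\le\frac54\beta(v_n)$ on $[v_n,v_n+D]$. Therefore

$$U(v_{n+3L})-U(v_n)\ge\frac45\,\frac D{\beta(v_n)},\qquad\frac D{\beta(v_n)}\le C(d_n^{-1}+\ell).$$

The integral of $1/\beta$ over $[0,1/2]$ is at most $C\ell^2$. Over $[1/2,v]$ it is at most $2/d+2\ell\log(1/d)$, and $\ell\log(1/d)\le\ell\log\ell+1/d$. Hence there is $K=C(\epsilon^{-1}+\ell^2)$ which bounds both $U(v_n)$ and $D/\beta(v_n)$ whenever $d_n>\epsilon$.

The sequence $V_k=e^{-U(v_k)/K}\mathbf 1\{d_k>\epsilon\}$ is non-increasing. Since $e^{-4t/5}\le1-t/2$ on $[0,1]$, we get $E_nV_{n+3L}\le(1-c/K)V_n$ on $\mathcal G$. Consequently

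$$EV_{n_0+4L}\le\Big(1-\frac c{2K}\Big)EV_{n_0}.$$

Iterating, and using $P(d_k>\epsilon)\le e\,EV_k$, proves (4).

Integrating (4) over $0<\epsilon\le2$ gives $Ed_k^2\le C(L/k)^2+Ce^{-ct}$, where $t=k/(L\ell^2)$. If $t\ge\ell$, then $e^{-ct}\le Ct^{-6}\le C(L/k)^2$.

(ii) Let $n=n_0+L$, $k=n+L$ and $d=d_{n_0}>\epsilon$. Write $\hat\theta_n=v_n\theta+\sigma\psi$ with $\sigma\ge0$. For a large constant $C_1$, Lemma 1(a,b) shows that the event

$$\rho d_n/16\le y_k\le\rho d_n/8,\qquad-\rho\le\zeta_k\le-\rho/2,\qquad\|\phi_k\|^2\le C_1L$$

has $P_n$-probability at least $cd_n$. On it, $-\hat\theta_n^\top\phi_k\ge\rho d_n/16$. To see this, use $\sigma\ge d_n/\sqrt2$ if $v_n\ge0$, and $|v_n|+\sigma\ge1$ if $v_n<0$. By (1),

$$2\sum_{j=n}^kp_j\ge-\hat\theta_n^\top x_k\ge cd_n/\sqrt L.$$

Thus, with $P_{n_0}$-probability at least $cd$, either $d_n\le d/2$ or $\sum_{j=n}^kp_j\ge cd/\sqrt L$.

By Lemma 1(b), requiring also that $\min_{n\le j\le k}q_j\ge\eta dL^{-3/2}$ costs a probability at most $C\eta d$. For a small constant $\eta$, (3) then gives $d^2-d_{k+1}^2\ge cd^2/L^2$ with $P_{n_0}$-probability at least $cd$. On that event, $1/d_{k+1}-1/d\ge c/(dL^2)$.

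The sequence $V_j=e^{-\epsilon/d_j}\mathbf 1\{d_j>\epsilon\}$ therefore satisfies $EV_{n_0+2L+1}\le(1-c\epsilon/L^2)EV_{n_0}$. We conclude as in (i). ∎

**Remark 3** For fixed $L$, the Borel–Cantelli lemma along $k=2^m$ and monotonicity give $d_k=O(\log\log k/k)$ almost surely in both cases.

### 3.3 Optimality of the rate

The matching lower bound is a classical counting argument (see Jacques et al., 2013). We record the form needed in Section 4.

**Proposition 1** *Let $\theta$ be uniform on the hemisphere $\{\theta^\top\hat\theta_1\ge0\}$, and let the input be any sequence independent of $\theta$. There is an absolute constant $c_*>0$ such that, for $k\ge L$, every estimator $\tilde\theta$ based on the input and on $s_1,\dots,s_k$ satisfies*

$$P(\|\tilde\theta-\theta\|\le c_*L/k)\le2^{-L}.$$

**PROOF.** Condition on the input and on any randomization of the estimator. The $k$ hyperplanes cut the sphere into at most $2\sum_{i<L}\binom{k-1}i\le2(ek/(L-1))^{L-1}$ cells (Cover, 1965). The estimator is constant on each cell. A ball of radius $t$ covers a fraction at most $(C_0t)^{L-1}$ of the sphere, with $C_0$ absolute. So the probability is at most $4(2eC_0c_*)^{L-1}$, and we take $2eC_0c_*=1/16$. ∎

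Hence, for $0<\mu<1$ and $k\ge L\log^3L$, LIMBO with a white input is minimax up to a constant factor. Neither offline processing nor open-loop input design can improve the order of its error.

## 4 Influence of the relaxation coefficient

For Gaussian inputs, the constant in Theorem 2(i) can be identified. Put

$$\kappa=\frac{2\mu(3-2\mu)}{3\pi}.$$

**Theorem 3** *Let the $u_k$ be i.i.d. standard normal. Fix $0<\mu<1$ and $1<\alpha_1<\alpha_2$, and let $L\to\infty$ with $L^{\alpha_1}\le k\le L^{\alpha_2}$. Then*

$$\sup_{\theta:\,v_1\ge0}E\max\Big(\frac{kd_k}L-\frac1\kappa,\ 0\Big)\to0.$$

*If $\theta$ is uniform on the hemisphere $\{v_1\ge0\}$, then $E|kd_k/L-1/\kappa|\to0$. In particular,*

$$\sup_{\theta:\,v_1\ge0}Ed_k\sim\frac{3\pi}{2\mu(3-2\mu)}\,\frac Lk.$$

We use Theorem 4.1 of Krahmer et al. (2014). Let $\Phi$ consist of $L$ fixed rows of a circulant of order $N$ generated by independent standard normal variables, divided by $\sqrt L$. Let $\delta,\eta\in(0,1)$, and suppose that

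$$L\ge C\delta^{-2}\nu\max\big(\log^2\nu\,\log^2N,\ \log(1/\eta)\big).$$

Then, with probability at least $1-\eta$, every set of at most $\nu$ columns of $\Phi$ has a Gram matrix within $\delta$ of the identity in operator norm.

**PROOF.** Let $\epsilon=L/k$. Fix $t_0\in(0,1/2)$ and $K>0$, on which constants may now depend. Put

$$D=K\epsilon,\qquad M=\lfloor(1-t_0)/\epsilon\rfloor,\qquad n_m=k-(M-m)L\quad(0\le m\le M).$$

We work on the event $\mathcal E=\{d_{n_0}\le D\}$. All estimates are uniform in $\theta$. For $1\le m<M$, let

$$J_m=[n_m,n_{m+1}),\qquad J_m^+=[n_{m-1},n_{m+1}),\qquad\vartheta_m=\hat\theta_{n_{m-1}}.$$

For $j\in J_m$, let $\tilde p_j=(\vartheta_m^\top x_j)_-$. The delayed estimate $\vartheta_m$ is independent of these regressors. We shall show that $p_j$ may be replaced by $\tilde p_j$.

*Step 1: typical inputs.* Set $b=\ell D/\sqrt L$, $b_1=\ell^7D/\sqrt L$ and $\nu=\lfloor L\ell^{-13}\rfloor$. Outside an event of probability $o(1)$, the following hold on $\mathcal E$.

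- (E1) $L/2\le\|\phi_j\|^2\le2L$ for $j\le k$, and $|(\vartheta_m-\theta)^\top x_j|\le b$ for all $m$ and $j\in J_m$.
- (E2) In every $J_m^+$, any set of at most $\nu$ vectors $x_j$ has a Gram matrix within $C\ell^{-4}$ of the identity.
- (E3) At most $\ell^2L$ indices $j\le k$ have $q_j\le2b$.
- (E4) Every $J_m^+$ contains at most $\nu/4$ indices with $q_j\le b_1$.

By Gaussian tail bounds, (E1) fails with a probability smaller than any power of $L$. For (E2), apply the quoted theorem with $N=3L-1$, $\delta=\ell^{-4}$ and $\eta=e^{-\ell^2}$. Then normalize the columns and take a union bound over $m$. Property (E3) follows from Lemma 1(b) and Markov's inequality.

For (E4), let $\varphi_h\in[0,\pi/2]$ be the angle between the lines spanned by $\theta$ and by its shift by $h$, both viewed as sequences on $\mathbb Z$. A shift by at least $L$ is orthogonal to $\theta$. The triangle inequality therefore gives $\lceil L/h\rceil\varphi_h\ge\pi/2$, and so $\sin\varphi_h\ge h/(2L)$ for $1\le h\le2L$. The density of $(y_j,y_{j+h})$ is thus at most $L/(\pi h)$.

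Let $N_m$ count the $j\in J_m^+$ with $|y_j|\le b_2:=2\ell^7D$. Summing over pairs gives $EN_m^2\le C(Lb_2+L^2b_2^2\ell)$. Hence

$$\sum_mEN_m^2\le C\ell^{15}L^2(L^{-1}+\epsilon)=o(\nu^2).\tag{12}$$

Together with (E1), this proves (E4).

*Step 2: removing the overlap.* Assume (E1)–(E4). By (3), $\sum_{j\ge n_0}p_j^2\le CD^2$. Fix $m$, start (2) at $n_{m-1}$, and put

$$e_j=(z_j-\vartheta_m)^\top x_j=2\mu\sum_{n_{m-1}\le i<j}r_ix_i^\top x_j.$$

Suppose that $S\subset J_m^+$ has at most $\nu$ elements and contains every update of $J_m^+$ that precedes one of its elements. Then, with subscripts denoting restriction,

$$\|e_S\|\le C\ell^{-3}\|p_S\|.\tag{13}$$

Indeed, $e_S/(2\mu)$ is obtained by applying the strictly lower triangular part of the Gram matrix to $r_S$. Repeated bisection writes this part as a sum of $O(\log\nu)$ matrices, each a direct sum of off-diagonal blocks (Kwapień & Pełczyński, 1970). By (E2), each has norm at most $C\ell^{-4}$.

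There are fewer than $\nu/2$ updates in $J_m^+$. Otherwise, let $S$ consist of the first $\lceil\nu/2\rceil$ of them. For $j\in S$, the inequality $z_j^\top x_j<0$ gives

$$q_j\le|(\vartheta_m-\theta)^\top x_j|+|e_j|.$$

So $\|q_S\|\le3D$, by (E2) and (13). At most $9D^2/b_1^2=o(\nu)$ elements of $S$ then have $q_j>b_1$, which contradicts (E4).

If $j\in J_m$ and $\tilde p_j>0$, then $\tilde p_j+q_j\le b$ by (E1). By (E4), we can therefore apply (13) to the set of all updates in $J_m^+$ together with these indices.

From now on, for $j\in J_m$, the quantities $r_j$ and $e_j$ are those computed from $n_{m-1}$. Let $\mathcal S$ be the set of $j\in[n_1,k)$ with $p_j>0$ or $\tilde p_j>0$. Each index belongs to at most two of the $J_m^+$, so

$$\sum_{j\in\mathcal S}e_j^2\le C\ell^{-6}D^2.$$

For $j\in\mathcal S$, we have

$$|r_j-\tilde p_j|\le|e_j|,\qquad r_j+\tilde p_j+q_j\le2b+|e_j|,\qquad q_j\le b+|e_j|.$$

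By the last inequality, either $q_j\le2b$ or $|e_j|\ge b$. Thus (E3) gives $\sum_{\mathcal S}(r_j+\tilde p_j+q_j)^2\le C\ell^4D^2$. With $F(p,q)=4\mu pq+4\gamma p^2$, Cauchy–Schwarz yields

$$\sum_{n_1\le j<k}|F(r_j,q_j)-F(\tilde p_j,q_j)|\le C\ell^{-1}D^2.$$

Expanding (1) gives $d_j^2-d_{j+1}^2=(1+O(D^2))F(p_j,q_j)$. Also $r_j=(1+O(D^2))p_j$, because $1\ge\|z_j\|\ge\theta^\top z_j\ge1-D^2/2$. Hence, uniformly in $m$,

$$d_{n_1}^2-d_{n_m}^2=\sum_{i=1}^{m-1}Z_i+o(\epsilon^2),\qquad Z_i=\sum_{j\in J_i}F(\tilde p_j,q_j).\tag{14}$$

*Step 3: averaging.* Let $\varphi$ be the angle between $\vartheta_m$ and $\theta$. The projection of $\phi_j/\|\phi_j\|$ on their plane has mean squared length $2/L$ and an independent uniform direction. Therefore, on $\mathcal E$,

$$E_{n_{m-1}}Z_m=\frac2\pi\int_0^\varphi\big[4\mu\sin t\,\sin(\varphi-t)+4\gamma\sin^2(\varphi-t)\big]dt=2\kappa\,d_{n_{m-1}}^3(1+O(D^2)).$$

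On (E1) we have $Z_m\le Cb^2N_m$, and $Z_m\le CL$ always. By (12) and the bound on the failure probability of (E1),

$$\sum_mE[Z_m^2;\mathcal E]\le C\ell^{19}\epsilon^4(L^{-1}+\epsilon)+o(\epsilon^4)=o(\epsilon^4).$$

The variables $(Z_m-E_{n_{m-1}}Z_m)\mathbf 1_{\mathcal E}$ are martingale differences along even $m$, and along odd $m$. By Doob's inequality, their partial sums are uniformly $o(\epsilon^2)$ in probability.

Set $Y_m=d_{n_m}^2/\epsilon^2\in[0,K^2]$. Then (14) becomes

$$Y_m=Y_1-2\kappa\epsilon\sum_{i=1}^{m-1}Y_i^{3/2}+o(1),$$

uniformly in $m$ and in probability on $\mathcal E$. Shifting the summation index has cost only $O(\epsilon)$.

The function $Y^{3/2}$ is Lipschitz on $[0,K^2]$. Gronwall's inequality thus compares this recursion with the equation $Y'=-2\kappa Y^{3/2}$ over a duration $1-t_0+o(1)$. With $X=d_{n_1}/\epsilon$, we obtain

$$\frac{d_k}\epsilon=\frac X{1+\kappa(1-t_0)X}+o(1)\quad\text{in probability on }\mathcal E.\tag{15}$$

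By Theorem 2, $P(\mathcal E^c)\le C/(t_0K)^2$ for large $L$, with $C$ independent of $t_0$ and $K$. The main term in (15) is at most $1/(\kappa(1-t_0))$.

For uniform $\theta$, Proposition 1 gives $X\ge c_*/(2t_0)$ with probability $1-o(1)$. The main term is then at least $1/(\kappa+2t_0/c_*)$.

Letting $K\to\infty$ and then $t_0\to0$ proves both claims in probability. They hold in the mean because $E(d_k/\epsilon)^2$ is bounded, by Theorem 2. ∎

**Remark 4** The constant $1/\kappa$ is smallest at $\mu=3/4$, where it equals $4\pi/3$. At $\mu=1/2$ it equals $3\pi/2$. After division by $\pi$, these are the values reported by Mace & Coolen (1998) for independent examples, their gain being $2\mu$. Theorem 3 shows that they remain exact for FIR regressors. Jafari et al. (2012) observed faster convergence for larger $\mu$ in simulations with $L=4$. For long filters, this trend reverses at $\mu=3/4$.

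## 5 Conclusion

Without noise and under Assumptions 1 and 3, relaxed LIMBO attains the minimax error $L/k$ once $k\ge L\log^3L$, despite the overlap of its regressors. For Gaussian inputs in the regime of Theorem 3, we determined the exact constant and the best relaxation coefficient. The non-relaxed algorithm also converges at rate $1/k$.

We do not claim that the logarithmic transient in (4), or the factor $L^3$ for $\mu=1$, is necessary. Removing them, and obtaining comparable bounds for coloured inputs or noisy outputs, are left for future work.
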